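# Exact Polynomial Rates for Gibbs Sampling of Estimable Functions in Normal Multilevel Models with Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

When known variance components are large, the Gibbs sampler for an overparametrized multilevel model gives nearly exact and nearly uncorrelated draws of estimable functions. We determine how far this survives when the components are unknown. We consider normal data with known error variance and the uncentred sampler which updates one level at a time. We assume mild rank conditions, power-tailed hyperpriors such as the inverse gamma or half-Cauchy, and some aliasing among the levels having unknown variances or flat priors.

For every dataset and starting point, the total variation distance between the law of the simulated mean vector and its posterior has exact order $t^{-\kappa}$, as it does for the whole chain. The exponent is an explicit minimum over aliased sets of levels. Autocovariances of estimable functions are $O(t^{-\kappa})$, and have exactly this order under a sign condition. The central limit theorem holds for all bounded functions of the mean vector if and only if $\kappa>1$. It can fail although every autocorrelation is arbitrarily small.

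**Key words:** Autocorrelation; central limit theorem; effective sample size; estimable function; polynomial ergodicity.

## 1 Introduction

Multilevel models usually contain more location parameters than the data can identify. A Gibbs sampler moves slowly along the unidentified directions, and one hopes that estimable functions are unaffected. Gelfand, Carlin and Trevisani (2000), henceforth GCT, support this hope with two theorems, building on Gelfand and Sahu (1999). As known variance components grow, the lag-one autocovariance of an estimable function vanishes, and its simulated values approach exact posterior draws. In their Section 4 they ask whether these conclusions persist under hyperpriors. They regard the calculation as intractable and give favourable numerical evidence.

Most of the available theory concerns other settings. Exact geometric rates are known for fixed variances (Roberts and Sahu, 1997; Papaspiliopoulos, Roberts and Zanella, 2020; Zanella and Roberts, 2021). For unknown variances, geometric ergodicity holds under various conditions if the model is centred or the location parameters are updated jointly (Hobert and Geyer, 1998; Román and Hobert, 2012; Abrahamsen and Hobert, 2017; de la Cruz and Humeniy, 2026).

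The closest result is that of Papaspiliopoulos and Roberts (2008), who show that heavy-tailed random effects can destroy geometric ergodicity of an uncentred sampler. Polynomial rates and failures of the central limit theorem are also known for Metropolis algorithms with heavy-tailed targets (Jarner and Roberts, 2007; Brešar, Mijatović and Roberts, 2025). These results do not give the rate for a general multilevel design. Nor do they say whether estimable functions, whose posterior tails are light, escape the slow convergence.

We answer both questions for normal data with known error variance, under the rank and hyperprior conditions (A1)–(A3) below. Suppose that the $i$th precision has a gamma prior with shape $a_i$ and that no prior is flat. The governing exponent is then

$$\kappa=\min_S\Big\{\sum_{i\in S}a_i+\tfrac12\operatorname{rank}X_S\Big\},$$

where $S$ ranges over the sets of levels whose combined design matrix $X_S$ lacks full column rank.

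Our first result concerns autocorrelation. When the minimizing set is unique, an estimable function has autocovariance of exact order $t^{-\kappa}$ if and only if flattening the priors on that set changes its posterior mean. Our second concerns exact sampling. The mean vector approaches its posterior at the exact rate $t^{-\kappa}$, no faster than the whole chain. Finally, $\kappa=1$ is the boundary for the central limit theorem. We do not treat an unknown error variance or a non-Gaussian first stage.

The upper bounds use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). The lower bounds come from a covariance expansion similar in form to those which Sarig (2002) and Gouëzel (2004) obtained by renewal theory for dynamical systems.

Section 2 explains the mechanism in a small example. Section 3 contains the theorems and proofs. Section 4 treats the one-way model, including the experiment of GCT, and Section 5 treats nested and crossed designs.

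## 2 An Elementary Example

GCT begin with $Y\sim N(\eta,1)$, where $\eta=\theta+\phi$, $\theta\sim N(0,\sigma_\theta^2)$ and $\phi\sim N(0,\sigma_\phi^2)$. Give the two precisions independent gamma priors $G(a,\lambda)$, with shape $a$ and rate $\lambda$. Update $\theta$, then $\phi$, then the variances.

We first argue informally. Marginally, $\theta$ and $\phi$ have Student priors, so the posterior density along the ridge $\theta+\phi\approx Y$ decays like $|\theta|^{-2-4a}$. The region $\theta^2>t$ thus has probability of order $t^{-1/2-2a}$. Since $\theta$ takes steps of order one, the chain needs about $t$ iterations to leave it.

During such an excursion both variances are large, and $\eta$ is drawn almost independently from $N(Y,1)$, as GCT predict. But

$$E(\eta\mid Y)=Y-Y\,E\{(1+\sigma_\theta^2+\sigma_\phi^2)^{-1}\mid Y\}.$$

If $Y\ne0$, an excursion therefore produces a long run of well-mixed draws with the wrong mean.

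Section 3 confirms this picture, with $\kappa=\frac12+2a$. For $Y\neq0$ and the customary $a=.001$, a run of length $t$ has effective sample size of order $t^{.502}$ for $\eta$, and there is no $\sqrt t$ central limit theorem. This holds for every $\lambda$, although the autocorrelations at all positive lags tend uniformly to zero as $\lambda\to\infty$.

## 3 Technical Results

Consider the model

$$Y\sim N(\eta,I_n),\qquad \eta=X\beta=\sum_{i=0}^bX_i\beta_i, \tag{1}$$

where $X_i$ is $n\times r_i$. GCT take $X_i=X_0\Delta_i$, which we do not require. The blocks in a possibly empty set $F$ have flat priors. The others are independently $N(0,v_iI)$ given $v_i=\sigma_i^2$. Known nonsingular covariance structures, for the errors or within a block, reduce to this form by a linear transformation.

For $i$ in a set $U$ the variance $v_i$ is unknown, and the $x_i=\log v_i$ have independent, possibly improper, prior densities $q_i$. The remaining variances are known. One iteration updates the blocks $\beta_i$ in a fixed order and then the unknown variances. The state is $Z^{(t)}=(\beta^{(t)},v^{(t)})$ and the posterior is $\pi$.

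Let $X_S$ collect the blocks in $S$, and let $M$ project onto the orthogonal complement of the columns of $X_F$. We write $\asymp$ when a ratio is bounded above and below by positive constants. We assume the following.

**(A1)** Each $X_i$ has full column rank, as does $X_F$, and $MX_i\ne0$ for $i\in U$.

**(A2)** Each $q_i$ is positive and log-concave on $\mathbb R$ and integrable on $(-\infty,0]$. For some real $a_i$, $q_i(x)\asymp e^{-a_ix}$ on $x\ge0$.

A $G(a,\lambda)$ prior on the precision satisfies (A2) with $a_i=a$. The half-Cauchy and the improper uniform prior on $\sigma_i$ satisfy it with $a_i=\frac12$ and $a_i=-\frac12$, respectively.

For $S\subseteq U$ put

$$\mathcal N_S=\{\beta:X\beta=0,\ \beta_i=0\text{ for }i\notin S\cup F\},$$

and call $S$ *aliased* if $\mathcal N_S\ne\{0\}$. Except in Remark 2, we suppose that an aliased set exists. Define

$$\kappa(S)=\sum_{i\in S}a_i+\tfrac12\operatorname{rank}(MX_S),\qquad \kappa=\min_{S\text{ aliased}}\kappa(S). \tag{2}$$

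An aliased set attaining the minimum is called *critical*.

**(A3)** $\kappa(S)>0$ for every nonempty $S\subseteq U$, and no critical set has an aliased proper subset.

Condition (A3) is automatic for proper hyperpriors, since then every $a_i$ is positive.

Let $V$ be block diagonal with blocks $v_i^{-1}I$, and with zero blocks on $F$. Given $v$, the posterior of $\beta$ is normal with precision $Q_v=X^TX+V$. Setting $W_v=I+\sum_{i\notin F}v_iMX_iX_i^TM$, normal integration gives

$$\pi(x)\propto |W_v|^{-1/2}\exp\{-\tfrac12Y^TMW_v^{-1}MY\}\prod_{i\in U}q_i(x_i), \tag{3}$$

$$\eta\mid v\sim N(H_vY,H_v),\qquad H_v=I-MW_v^{-1}M. \tag{4}$$

The exponential factor in (3) lies between $e^{-|Y|^2/2}$ and $1$. Also $0\preceq H_v\preceq I$, so $\eta$ has Gaussian tails uniformly in $v$.

For critical $S$, let $\pi_S$ be the law of $\eta$ given by (3) and (4) after the blocks in $S$ are moved from $U$ to $F$. This is the embedded posterior of Gelfand and Sahu (1999) under flat priors on $S$. Its propriety follows from the proof of Lemma 1. Throughout, $g$ is a measurable function of $\eta$ with at most polynomial growth, and

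$$\delta_S(g)=\pi_Sg-\pi g .$$

Expectations, $\langle\cdot,\cdot\rangle$ and the $L^2$ norm $\|\cdot\|$ refer to $\pi$. Positive constants $c,C$ may change from line to line. They may depend on the design, data, hyperpriors, $g$ and the starting point.

### 3.1 Posterior tails

For $R\ge1$ let $\Lambda=\{i\in U:v_i>R\}$. Partition the state space into

- $A_0$, on which $\Lambda$ is not aliased;
- the sets $A_S=\{\Lambda=S\}$, for $S$ critical;
- the remainder $A_*$.

**Lemma 1.** *The posterior is proper and $E|x|^2<\infty$. There is $\kappa'\in(\kappa,\kappa+\frac12]$ such that the following hold for every critical $S$ and $i\in S$.*

*(a) $\pi(\min_{j\in S}v_j>R)\asymp R^{-\kappa}$ and $\pi(A_*)\le CR^{-\kappa'}$.*

*(b) Given $A_S$ and $v_S$, the second moment of $x_{U\setminus S}$ is at most $C$. As $R\to\infty$, the conditional law of $\eta$ tends to $\pi_S$ in total variation, uniformly in $v_S$.*

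*(c) For a fixed unit vector $e_i$, $\operatorname{var}(e_i^T\beta_i\mid v)\ge c\min_{j\in S}v_j$.*

*(d) Uniformly over $|\beta_i|\ge1$, we have $\pi(v_i>|\beta_i|^2\mid\beta)\ge c$, and $\pi(v_i\le s|\beta_i|^2\mid\beta)\to0$ as $s\to0$.*

*Proof.* By the Cauchy–Binet formula, $|W_v|$ is a sum over the linearly independent sets of columns of $MX$. Each term is a positive constant times the product of the variances attached to those columns. In particular, $\log|W_v|$ is convex in $x$. Selecting columns greedily in decreasing order of variance gives

$$\log|W_v|=\int_0^\infty\operatorname{rank}\big(MX_{\{j\in U:x_j>s\}}\big)\,ds+O(1).$$

Hence

$$\pi(x)\asymp\exp\Big\{-\int_0^\infty\kappa(\{j:x_j>s\})\,ds\Big\}\prod_{j\in U}q_j(x_j\wedge0). \tag{5}$$

Consider a region on which the positive coordinates are $x_{j_1}>\dots>x_{j_m}>0$. Up to bounded factors in the density, the gaps $x_{j_1}-x_{j_2},\dots,x_{j_m}-0$ are independent exponentials, the $l$th having rate $\kappa(\{j_1,\dots,j_l\})$. The negative coordinates have exponential tails by (A2). This proves the first assertion.

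If $\min_{j\in S}x_j$ is positive, it is the sum of the gaps whose index sets contain $S$. For critical $S$, (A3) shows that at most one of their rates equals $\kappa$ and the others are larger. The rate $\kappa$ occurs when the positive coordinates are exactly those in $S$. For an aliased set which is not critical, all the rates exceed $\kappa$. This proves (a).

For (b), put $W_S=I+\sum_{j\in S}v_jMX_jX_j^TM$ and divide the right side of (3) by $|W_S|^{-1/2}\prod_{j\in S}q_j(x_j)$. On $A_S$ the result is uniformly comparable to

$$\exp\Big\{-\int_0^\infty\big[\kappa(S\cup\{j\in U\setminus S:x_j>s\})-\kappa\big]\,ds\Big\}\prod_{j\in U\setminus S}q_j(x_j\wedge0).$$

This function has exponential tails by (A3), which gives the moment bound. As $R\to\infty$, $W_S^{-1/2}$ tends to the projection onto the complement of the columns of $MX_S$. Thus $|W_v|/|W_S|$ and $MW_v^{-1}M$ tend to the quantities defining $\pi_S$. The normal laws (4) and their limits are nondegenerate on the column space of $X$. Dominated convergence now gives (b).

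For (c), fix a nonzero $w\in\mathcal N_S$. By (A3), $w_i\ne0$. Take $e_i=w_i/|w_i|$. The Cauchy–Schwarz inequality gives $|w_i|^2\le\operatorname{var}(e_i^T\beta_i\mid v)\,w^TQ_vw$, and $w^TQ_vw=\sum_{j\in S}|w_j|^2/v_j$.

For (d), the conditional density of $y=\log(v_i/|\beta_i|^2)$ is proportional to

$$\big\{|\beta_i|^{2a_i}q_i(y+\log|\beta_i|^2)\big\}\exp(-r_iy/2-e^{-y}/2).$$

The factor in braces is comparable to $e^{-a_iy}$ for $y\ge0$, and is at most $Ce^{|a_iy|}$ for $y<0$. Since $a_i+r_i/2\ge\kappa(\{i\})>0$, both claims follow. $\square$

### 3.2 Local mixing

The transition operator is a product $P=P_1\cdots P_{b+2}$ of conditional expectations. Define

$$\mathcal D(u)=\sum_j\|u-P_ju\|^2,\qquad \mathcal E(u)=\|u\|^2-\|Pu\|^2.$$

Put $u_{b+3}=u$ and $u_j=P_ju_{j+1}$, so that $\mathcal E(u)=\sum_j\|u_{j+1}-u_j\|^2$. Now $u_j$ lies in the range of $P_j$ and $u_{j+1}-u_j$ is orthogonal to it. Therefore $\|u-P_ju\|\le\|u-u_j\|$ and $\langle h,u_{j+1}-u_j\rangle=\langle h-P_jh,u_{j+1}-u_j\rangle$. Consequently,

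$$\mathcal D(u)\le(b+2)^2\mathcal E(u),\qquad |\langle h,(I-P)u\rangle|\le\sqrt{\mathcal D(h)\mathcal E(u)}. \tag{6}$$

Since $\sum_{j\ge0}\mathcal E(P^ju)\le\|u\|^2$, summation gives

$$|\langle h,(I-P^s)u\rangle|\le\sqrt{s\mathcal D(h)}\,\|u\|. \tag{7}$$

Everything in this subsection also applies to the adjoint $P^*$, which is the product in reverse order.

We next confine the slow coordinates without disturbing $\eta$. On $A_S$, let $\zeta=\Pi\beta$ be the element of $\mathcal N_S$ minimizing $\sum_{i\in S}|\beta_i-\zeta_i|^2/v_i$. It is unique because $X_F$ has full column rank. For a fixed matrix $B$ of full column rank, the matrices $(B^TDB)^{-1}B^TD$ are bounded over all positive diagonal $D$ (Stewart, 1989; Todd, 1990). Hence $\Pi$ is bounded uniformly in $v_S$. Moreover,

$$X\beta=X(\beta-\zeta),\qquad \beta^TV\beta=(\beta-\zeta)^TV(\beta-\zeta)+\zeta^TV\zeta .$$

So, given $A_S$ and $v_S$, the vector $\zeta$ is independent of $(\beta-\zeta,v)$, and thus of $\eta$.

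On $A_S$ introduce an auxiliary observation $\Xi=\zeta+\sqrt R\,\xi$, where $\xi$ is an independent standard normal vector in $\mathcal N_S$. Conditioning on a noisy observation is a device from localization arguments (Chen and Eldan, 2022). Let $\mathcal H$ be the $\sigma$-field generated by the partition and, on each $A_S$, by $v_S$. Let $\mathcal G$ include $\Xi$ as well.

**Lemma 2.** *For all $R\ge1$ and $u\in L^2(\pi)$, $\ E\{\operatorname{var}(u\mid\mathcal G)1_{A_*^c}\}\le CR\,\mathcal D(u)$.*

*Proof.* We work under a conditional law given $\mathcal G$, on $A_0$ or on some $A_S$. Here $x$ denotes the log variances which remain random. All constants are uniform in the conditioning values and in $R$.

First, the law of $x$ satisfies $\operatorname{var}h\le CE|\nabla h|^2$. Indeed, a log-concave law satisfies this inequality with a constant at most a universal multiple of $E|x|^2$ (Bobkov, 1999). Multiplying the density by a factor bounded above and below changes the constant by a bounded factor. This covers $A_S$, by (3), the convexity of $\log|W_v|$ and Lemma 1(b).

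The set $A_0$ is the union, over unaliased $S'$, of the convex sets $\{x_j\le\log R\text{ for }j\notin S'\}$, and the same argument applies to each. They all contain $\{x\le0\}$, which has fixed positive probability. Centring $h$ at its mean on this common subset and adding the inequalities covers $A_0$.

Second, the score for $x_j$ in the law of $\beta$ given $x$ is $|\beta_j|^2/(2v_j)$ minus its mean. The vector $\beta_j/\sqrt{v_j}$ is normal, and its law is unaffected by $\Xi$. Its covariance is at most $I$ because $Q_v\succeq V$. Its mean has length at most $|Y|$ because the posterior mean minimizes $|Y-X\beta|^2+\beta^TV\beta$. The score therefore has bounded variance. For bounded $h(\beta)$, Cauchy–Schwarz gives

$$\operatorname{var}E(h\mid x)\le CE|\nabla_xE(h\mid x)|^2\le CE\operatorname{var}(h\mid x).$$

So the maximal correlation of $\beta$ and $v$ is at most some constant $r<1$. On centred functions, the sum of the projections $E(\cdot\mid\beta)$ and $E(\cdot\mid v)$ then has norm at most $1+r$. Thus

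$$(1-r)\operatorname{var}u\le E\operatorname{var}(u\mid\beta)+E\operatorname{var}(u\mid v). \tag{8}$$

Third, given $v$, the law of $\beta$ is normal with precision $Q=Q_v$ on $A_0$ and $Q=Q_v+\Pi^T\Pi/R$ on $A_S$. In both cases,

$$\beta^TQ_v\beta\ge|X\beta|^2+\frac cR\sum_{i\notin\Lambda\cup F}|\beta_i|^2\ge\frac cR\operatorname{dist}(\beta,\mathcal N_\Lambda)^2.$$

On $A_0$ this distance is $|\beta|$. On $A_S$, boundedness of $\Pi$ gives $|\beta|\le|\Pi\beta|+C\operatorname{dist}(\beta,\mathcal N_S)$. Hence $Q\succeq(c/R)I$, and the block diagonal $D$ of $Q$ satisfies $D\preceq CI+V\preceq CR\,Q$. The Gaussian spectral gap formula of Amit (1996) now yields

$$\operatorname{var}(u\mid v)\le CR\sum_iE\{\operatorname{var}(u\mid\beta_{-i},v)\mid v\}. \tag{9}$$

For completeness, in standardized coordinates block $i$ resamples the range of an orthogonal projection $K_i$, and $\sum_iK_i=Q^{1/2}D^{-1}Q^{1/2}\succeq I/(CR)$. On Hermite polynomials of degree $m\ge1$, its conditional expectation acts as $(I-K_i)^{\otimes m}\preceq(I-K_i)\otimes I^{\otimes(m-1)}$. Subtracting from the identity and summing over $i$ proves (9).

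Finally, combine (8) and (9) and average over $\mathcal G$. Removing $\mathcal G$ from the conditioning can only increase each expected conditional variance. $\square$

Using Lemma 2 on $A_0$ and Lemma 1(a) elsewhere, we obtain

$$\operatorname{var}u\le CR\,\mathcal E(u)+CR^{-\kappa}\|u\|_\infty^2,\qquad R\ge1.$$

For $\|f\|_\infty\le1$ put $d_t=\operatorname{var}(P^tf)$. Taking $u=P^tf$ and $R$ a large multiple of $d_t^{-1/\kappa}$ gives $d_t-d_{t+1}\ge cd_t^{1+1/\kappa}$. So $d_t^{-1/\kappa}$ grows at least linearly, and

$$\operatorname{sd}(P^tf)\le Ct^{-\kappa/2}\|f\|_\infty. \tag{10}$$

Splitting $P^t$ in half and applying (10) to both $P$ and $P^*$ gives

$$|\operatorname{cov}(h,P^tf)|\le Ct^{-\kappa}\|h\|_\infty\|f\|_\infty. \tag{11}$$

Now fix $\epsilon\in(0,\frac12)$ with $(1-\epsilon)\kappa'>\kappa$, and from here on take $R=t^{1-\epsilon}$. Then

$$\pi(A_*)=o(t^{-\kappa}),\qquad \pi(A_S)=o(t^{-\kappa/2}). \tag{12}$$

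Locally centred functions decay faster than (10) suggests. The exponential estimate used to show this follows the method of Guillin et al. (2009).

**Lemma 3.** *Suppose that $f$ is a function of the state with $\|f\|_\infty\le1$, $f=0$ on $A_*$, and $E(f\mid\mathcal G)=0$. Then, for all $u\in L^2(\pi)$,*

$$|E(fu^2)|\le C\sqrt{R\,\mathcal D(u)}\,\|u\|. \tag{13}$$

*Moreover, $\|P^sf\|\le Ct^{-\kappa/2-\epsilon/8}$ for $t/3\le s\le t$.*

*Proof.* With $\bar u=E(u\mid\mathcal G)$ we have $E(fu^2)=E\{f(u-\bar u)(u+\bar u)\}$. So (13) follows from Lemma 2.

Let $|\theta|\le1$ and $u=e^{\theta f}h$. By (6) and (13),

$$\|h\|^2\ge\|u\|^2-2\theta E(fu^2)\ge\|u\|^2-\mathcal E(u)-CR\theta^2\|u\|^2=\|Pu\|^2-CR\theta^2\|u\|^2.$$

Thus $h\mapsto P(e^{\theta f}h)$ has norm at most $e^{CR\theta^2}$. Put $L=\lceil t^{1-\epsilon/2}\rceil$ and $\bar f=L^{-1}\sum_{j=1}^LP^jf$. For the stationary chain, Jensen's inequality gives

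$$Ee^{\theta L\bar f}\le E\exp\Big\{\theta\sum_{j=1}^Lf(Z^{(j)})\Big\}\le e^{CLR\theta^2}.$$

Taking $\theta=\pm(LR)^{-1/2}$ shows that $\pi(|\bar f|>t^{-\epsilon/8})\le C\exp(-t^{\epsilon/8})$. Split $\bar f$ at this level and apply (10) to the small part. Since $\pi\bar f=0$, we obtain $\|P^s\bar f\|\le Ct^{-\kappa/2-\epsilon/8}$.

It remains to remove the averaging. By (10) and telescoping, some $w=P^{s'}f$ with $s/2\le s'\le s$ has $\|w\|^2\le Ct^{-\kappa}$ and $\mathcal E(w)\le Ct^{-1-\kappa}$. For $j\le L$, contractivity, (6) and (7) give

$$\|P^s(I-P^j)f\|^2\le\|(I-P^j)w\|^2\le2\langle w,(I-P^j)w\rangle\le Ct^{-\kappa-\epsilon/4}.$$

Averaging over $j$ completes the proof. $\square$

### 3.3 An autocorrelation result for estimable functions

Call a centred $f\in L^2(\pi)$ *regular with limits* $(f_S)$ if, for each large $t$, there is a function $f^\circ$ such that

1. $\|f-f^\circ\|=o(t^{-\kappa/2})$ and $\|f^\circ\|_\infty\le(\log t)^C$;
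2. $f^\circ$ vanishes on $A_*$ and is a function of $\eta$ on each $A_S$;
3. $E(f^\circ\mid\mathcal H)=f_S+o(1)$ uniformly on each $A_S$.

The function $f=g(\eta)-\pi g$ is regular with limits $\delta_S(g)$. To see this, take $f^\circ=f\,1\{|\eta|\le\log t\}1_{A_*^c}$ and use (4), (12) and Lemma 1(b).

For regular $f$, write

$$f=(f-f^\circ)+f_1+f_2,\qquad f_2=E(f^\circ\mid\mathcal H). \tag{14}$$

Since $\eta$ and $\Xi$ are independent given $\mathcal H$, we have $E(f_1\mid\mathcal G)=0$. Lemma 3 therefore applies to $f_1$ after rescaling by a power of $\log t$. On $A_0$, $f_2$ is a constant tending to zero, because $\pi f=0$ and $\pi(A_0)\to1$. Hence $\|f_2-\sum_Sf_S1_{A_S}\|_\infty\to0$, where sums run over critical sets. Apply (10) to this difference, and use (12) to control the mean of $f-\sum_Sf_S1_{A_S}$. We find that

$$\Big\|P^sf-\sum_Sf_SP^s1_{A_S}\Big\|=o(t^{-\kappa/2}),\qquad \|P^s1_{A_S}\|\le Ct^{-\kappa/2},$$

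for $t/3\le s\le t$, and likewise for $P^*$. Splitting $P^t$ in half now shows that, for regular $f$ and $f'$,

$$\langle f,P^tf'\rangle=\sum_{S,S'}f_Sf'_{S'}\,p_{SS'}(t)+o(t^{-\kappa}), \tag{15}$$

where $p_{SS'}(t)=\langle1_{A_S},P^t1_{A_{S'}}\rangle$ lies between $0$ and $Ct^{-\kappa}$.

We next bound the diagonal terms from below. Fix a critical $S$ and, for $T\ge1$, put

$$\rho=\min_{i\in S}|\beta_i|,\qquad \psi_T=\min\{(\rho/\sqrt T-1)_+,1\}.$$

The variances are independent given $\beta$, so Lemma 1(a) and (d) give $\pi(\rho^2>T)\le CT^{-\kappa}$. Conversely, Lemma 1(c) gives $\pi(\rho^2>4T\mid v)\ge\frac12$ whenever $\min_{i\in S}v_i$ exceeds a large multiple of $T$. Hence $\|\psi_T\|^2\asymp T^{-\kappa}$.

The full conditional covariance of $\beta_i$ is at most $(X_i^TX_i)^{-1}$. The Gaussian Poincaré inequality therefore gives $\mathcal D(h)\le CE|\nabla h|^2$ for Lipschitz $h(\beta)$. In particular,

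$$\mathcal D(\psi_T)\le CE|\nabla\psi_T|^2\le CT^{-1-\kappa}. \tag{16}$$

Outside $A_S\cup A_*$, some $i\in S$ has $v_i\le R$. So Lemma 1(d) and (12) give

$$E(\psi_T1_{A_S^c})=o(t^{-\kappa}),\qquad T\ge t. \tag{17}$$

Take $T$ to be a large fixed multiple of $t$. Then (7) and (16) imply $\langle\psi_T,P^t\psi_T\rangle\ge\frac12\|\psi_T\|^2$. For large $t$, it follows that

$$p_{SS}(t)\ge\langle\psi_T,P^t\psi_T\rangle-2E(\psi_T1_{A_S^c})\ge ct^{-\kappa}. \tag{18}$$

Together, (15) and (18) prove our first theorem.

**Theorem 1.** *In model (1), assume (A1)–(A3) and that an aliased set exists. Let $\gamma_g(t)=\operatorname{cov}\{g(\eta^{(0)}),g(\eta^{(t)})\}$ for the stationary chain. Then $\gamma_g(t)=O(t^{-\kappa})$.*

*If the numbers $\delta_S(g)$, for $S$ critical, are not all zero and no two have opposite signs, then $\gamma_g(t)\asymp t^{-\kappa}$ as $t\to\infty$. If they are all zero, then $\gamma_g(t)=o(t^{-\kappa})$.*

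With a single critical set, the sign condition is simply $\delta_S(g)\ne0$. We make no claim of a matching lower bound when the signs are mixed.

Define the effective sample size as $\operatorname{var}g$ divided by the variance of the average of $t$ stationary iterates. Under the sign condition, summing the autocovariances shows that it has order $t^\kappa$ if $\kappa<1$, and order $t/\log t$ if $\kappa=1$.

**Remark 1.** Small autocovariances do survive under hyperpriors. Suppose that $X_i=X_0\Delta_i$, that $\beta_0$ is the last location block updated, and that $1/v_0\sim G(a_0,\lambda)$. If $\hat\eta$ is the least squares fit, the normal equations give

$$E(\eta\mid\beta_{-0},v)=\hat\eta-X_0(X_0^TX_0)^{-1}E(\beta_0/v_0\mid\beta_{-0},v).$$

The moment bounds in the proof of Lemma 2 and the gamma full conditional give

$$E|\beta_0/v_0|^2\le(r_0+|Y|^2)E(1/v_0)\le(r_0+|Y|^2)(a_0+r_0/2)/\lambda.$$

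Since $E|\eta|^2\le n+|Y|^2$, every linear $g$ satisfies $\sup_{t\ge1}|\gamma_g(t)|=O(\lambda^{-1/2})$ as $\lambda\to\infty$. However, $\kappa$ does not depend on $\lambda$. Raising the prior scale lowers the autocovariances without improving their order of decay.

**Remark 2.** If (A1)–(A3) hold and no set is aliased, then $A_0$ is the whole space. The proof of Lemma 2 with $R=1$ gives $\operatorname{var}u\le C\mathcal E(u)$, so convergence in $L^2$ is geometric.

### 3.4 A lower bound on the distance from exact sampling

The second theorem of GCT suggests that $\eta^{(t)}$ might converge at a faster rate than the full state. With unknown variances, the two rates coincide.

**Theorem 2.** *In model (1), assume (A1)–(A3) and that an aliased set exists. For every $Y$ and every starting point there are $c,C>0$ such that, for all large $t$,*

$$ct^{-\kappa}\le\big\|\mathcal L(\eta^{(t)})-\pi(\eta\in\cdot)\big\|_{TV}\le\big\|\mathcal L(Z^{(t)})-\pi\big\|_{TV}\le Ct^{-\kappa}.$$

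*Proof.* Start at $(\beta,v)$. Let $k(\beta,\beta')$ be the density of one pass through the location blocks, and let $k^*$ be that of the reversed pass. The latter is bounded, being a product of normal densities with fixed covariances. By reversibility of each update, the density of $Z^{(1)}$ with respect to $\pi$ is

$$\nu(\beta')=\frac{k(\beta,\beta')}{\pi(\beta')}=\frac{k^*(\beta',\beta)}{\pi(\beta\mid v)}\,\frac{\pi(v\mid\beta')}{\pi(v)}\le C\exp\Big(-\sum_{i\in U}\frac{|\beta_i'|^2}{4v_i}\Big).$$

For the inequality, restrict the normalizing integral of $\pi(v_i\mid\beta')$ to $[2v_i,3v_i]$. Thus $\nu$ is bounded, and (11) gives the upper bound. The middle inequality holds because $\eta$ is a function of the state.

By Lemma 1(c), the conditional mean of $\nu$ given the variances is at most $CR^{-1/2}$ on each $A_S$. Hence $\|\nu1_{A_0^c}\|^2\le CR^{-\kappa'}=o(t^{-\kappa})$. Taking $f^\circ=\nu1_{A_0}-1_{A_*^c}$ shows that $\nu-1$ is regular, with all limits equal to $-1$. For the chain from the given start, (15) becomes

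$$Eg(\eta^{(t+1)})-\pi g=-\sum_{S,S'}\delta_{S'}(g)\,p_{SS'}(t)+o(t^{-\kappa}).$$

In view of (18), it suffices to find a bounded $g$ with $\delta_S(g)>0$ for every critical $S$. By separation in $L^1$, such a $g$ exists unless the posterior of $\eta$ is a convex combination $\sum_Sw_S\pi_S$.

Suppose that it is. Let $m(Y)$ be the integral of the right side of (3), and let $m_S(Y)$ be its counterpart for $\pi_S$. By (3) and (4),

$$Ee^{h^T\eta}=e^{h^TY+|h|^2/2}\,m(Y+h)/m(Y),$$

and similarly for $\pi_S$. Therefore

$$\frac{m(Y+h)}{m(Y)}=\sum_Sw_S\frac{m_S(Y+h)}{m_S(Y)}.$$

Choose $S$ with $w_S>0$. By (A1), some $h$ in the column space of $X_S$ has $Mh\ne0$. Replace $h$ by $sh$ and let $s\to\infty$. The left side tends to zero by dominated convergence. The right side is at least $w_S$, since $m_S(Y+sh)=m_S(Y)$. This is a contradiction. $\square$

### 3.5 The central limit theorem

The next result requires no sign condition.

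**Theorem 3.** *In model (1), assume (A1)–(A3) and that an aliased set exists. Let $G_t=\sum_{s=1}^t\{g(\eta^{(s)})-\pi g\}$, for the chain started from $\pi$ or from any point.*

*(a) If $\kappa>1$, then $G_t/\sqrt t$ converges in law to a centred, possibly degenerate, normal distribution.*

*(b) If $\kappa\le1$ and $\delta_S(g)\ne0$ for some critical $S$, then $G_t/\sqrt t$ is not bounded in probability. For every $Y$, some bounded $g$ has $\delta_S(g)\neq0$.*

*Proof.* By Theorem 2, discarding a fixed number of iterations brings the law of the path arbitrarily close to the stationary law. So it suffices to treat the stationary chain.

By (11), the strong mixing coefficients satisfy $\alpha(t)\le Ct^{-\kappa}$. A stationary sequence obeys the central limit theorem if, for some $d>0$, it has a moment of order $2+d$ and $\sum_t\alpha(t)^{d/(2+d)}<\infty$ (Ibragimov, 1962). All moments of $g(\eta)$ are finite, so (a) follows on taking $d$ large.

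For (b), put $f=g(\eta)-\pi g$ and suppose that $G_t/\sqrt t$ is bounded in probability. We first show that

$$|\langle f,h\rangle|\le C\sqrt{\mathcal D(h)}\quad\text{for all bounded }h, \tag{19}$$

a condition of the type used by Kipnis and Varadhan (1986).

There is $\theta>0$ such that, with $\omega=\theta/\sqrt t$, we have $\operatorname{Re}Ee^{\mathrm i\omega G_s}\ge\frac12$ whenever $s\le t$. Define

$$u_s=E(e^{\mathrm i\omega G_s}\mid Z^{(0)}),\qquad w_s=e^{\mathrm i\omega f}u_s,\qquad \bar u=t^{-1}\sum_{s=0}^{t-1}u_s.$$

Then $u_{s+1}=Pw_s$, so $\sum_{s<t}\mathcal E(w_s)\le1$ and

$$(I-P)w_s=(e^{\mathrm i\omega f}-1)u_s+u_s-u_{s+1}.$$

Take the inner product with $h$, sum over $s<t$, apply (6) and divide by $\sqrt t$. This gives

$$\theta\,|E(hf\bar u)|\le\sqrt{\mathcal D(h)}+o(1).$$

For fixed $j$, we have $\|u_{s+j}-P^ju_s\|\le j\omega\|f\|$, while $\operatorname{sd}(P^ju_s)\le Cj^{-\kappa/2}$ by (10). Hence $\operatorname{sd}(\bar u)\to0$ as $t\to\infty$. Since $|E\bar u|\ge\frac12$, (19) follows with $C=2/\theta$.

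Now use the functions $\psi_t$ belonging to the given $S$. In the decomposition (14), apply Cauchy–Schwarz to $f-f^\circ$, apply (13) and (16) to $f_1$, and apply (17) to $f_2$. The result is

$$E(f\psi_t^2)=\delta_S(g)\|\psi_t\|^2+o(t^{-\kappa}).$$

Let $h_J=\sum_{j=0}^J4^j\psi_{4^j}^2$ and $B_J=\sum_{j=0}^J4^{j(1-\kappa)}$. Since $\kappa\le1$, we have $B_J\to\infty$, and $|\langle f,h_J\rangle|\ge cB_J$ for large $J$. The gradients of the summands are carried by the disjoint sets $2^j<\rho<2^{j+1}$. So (16) gives $\mathcal D(h_J)\le CE|\nabla h_J|^2\le CB_J$, which contradicts (19).

A bounded $g$ with $\delta_S(g)\ne0$ was found in the proof of Theorem 2. $\square$

## 4 Findings for the One-Way Model

GCT experiment with $Y_{ij}\sim N(\eta_i,1)$, where $\eta_i=\mu+\alpha_i$, using $k$ groups of size $m$ and gamma priors on both precisions. The only aliased set consists of both blocks, so

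$$\kappa=a_\mu+a_\alpha+k/2.$$

They monitor $\eta_1$, for which (4) gives

$$\delta=(\bar Y_1-\bar Y)\,E\frac1{1+m\sigma_\alpha^2}+\bar Y\,E\frac1{1+m\sigma_\alpha^2+mk\sigma_\mu^2}.$$

Their data have $k=5$, $\bar Y_1\approx.42$ and $\bar Y\approx.40$, so $\delta>0$. For our updating order, the autocorrelation of $\eta_1$ therefore has exact order $t^{-6.5}$ under their priors (ii) and (iii), and $t^{-2.502}$ under their default prior (iv). The decay is polynomial, but fast enough for the central limit theorem, in agreement with their favourable findings.

With fewer groups the conclusion changes. Take a flat prior on $\mu$ and allow arbitrary known sampling variances, as in a random effects meta-analysis of $k\ge2$ studies. Then $\kappa=a_\alpha+(k-1)/2$, and (A3) holds whenever this is positive.

Given $\sigma_\alpha^2$, each group mean is shrunk towards a weighted average of all of them. Unless the group means are all equal, the group with the largest mean thus has $\delta>0$. Table 1 lists the cases in which the simulation average of its $\eta_i$ has no $\sqrt t$ central limit theorem.

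| Hyperprior | $\kappa$ | Values of $k$ with $0<\kappa\le1$ |
|---|---|---|
| $G(.001,.001)$ on $\sigma_\alpha^{-2}$ | $(k-1)/2+.001$ | 2 |
| half-Cauchy on $\sigma_\alpha$ | $k/2$ | 2 |
| uniform on $\sigma_\alpha\in(0,\infty)$ | $(k-2)/2$ | 3, 4 |
| uniform on $\sigma_\alpha^2\in(0,\infty)$ | $(k-3)/2$ | 4, 5 |

Table 1: Exponents for the uncentred one-way sampler with a flat prior on $\mu$.

For instance, in the three-schools model of Gelman (2006) with a uniform prior on $\sigma_\alpha\in(0,\infty)$, the uncentred sampler gives an effective sample size of order $\sqrt t$ for the school with the largest observed effect.

## 5 Nested and Crossed Examples

Consider normal data with mean $\mu+\alpha_i+\gamma_{ij}$, having $I\ge2$ groups and $J$ subgroups in all. Give the two variance components proper hyperpriors satisfying (A2). If $\mu$ has a flat prior, each random level is aliased on its own, and

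$$\kappa=\min\{a_\alpha+(I-1)/2,\ a_\gamma+(J-1)/2\}.$$

With two groups and a $G(.001,.001)$ prior at that level, $\kappa\le.501$. The central limit theorem then fails for some bounded function of the means, however many subgroups and observations are collected.

If $\mu$ instead has a normal prior with known variance, the two random levels are still aliased with each other, and $\kappa=a_\alpha+a_\gamma+J/2$. Similarly, for two crossed factors with $I$ and $J$ levels in a connected design, with this prior on $\mu$ and proper hyperpriors satisfying (A2),

$$\kappa=a_1+a_2+(I+J-1)/2.$$

In both designs a proper normal prior on the intercept restores the central limit theorem when $I,J\ge2$. By Theorem 2 it does not restore geometric convergence, even for the vector of estimable means.
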